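# Exact Minimax Risk for Sparse Eigenspaces of Density Matrices under Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every Pauli observable of a $d$-dimensional quantum system is measured $n$ times, and that the state has low rank and sparse eigenvectors. The minimax rate for its leading eigenspace is known, and it agrees with the rate under Gaussian noise. This paper determines the exact asymptotic minimax risk under squared Frobenius loss, for a fixed spectrum and $n,d\to\infty$, in two regimes. If the $\ell_\delta$ sparsity radius diverges and the effective sparsity is at most $d^{1-\gamma}$, the constant is the Gaussian one. If each eigenvector has at most $s$ nonzero entries, with $s\ge2$ fixed, the constant solves a finite-dimensional variational problem. It is strictly below the Gaussian constant, and the ratio can be arbitrarily small. The gain comes from rare outcomes of almost deterministic observables. It can also change the rate. For fixed rank $r\ge2$, $2\le s\le\log_2d$ and smallest nonzero eigenvalue $\lambda_r\le2^{-rs}/\log d$, the minimax risk for the range of the state has order $\min\{1,s^2/(\lambda_r^2nd)\}$. Thus the usual factor $\log d$ is replaced by $s$.

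**Key words and phrases:** Exact minimax constant, Pauli matrices, Poisson approximation, quantum state tomography, sparse principal component analysis.

## 1 Introduction

The dimension of a quantum system is exponential in its number of qubits, so accurate tomography of a large system relies on structure. Low rank has been studied under Pauli measurements by Flammia *et al.* (2012) and Koltchinskii and Xia (2015), among others. Cai, Kim and Wang (2017) assumed in addition that the eigenvectors lie in an $\ell_\delta$ ball of radius $\pi(d)$; see also the journal version, Cai *et al.* (2021). For finite rank and a constant eigengap, and under growth conditions on $\pi(d)$, they showed that the minimax squared error for the leading eigenspace has order
$$\pi(d)\Big(\frac{\log d}{nd}\Big)^{1-\delta/2}.$$
Their upper bound uses the iterative thresholding method of Ma (2013) and requires $\delta<2/3$. Sparse states have since been considered by Qin (2026), Sen (2026) and Lee, Jiang and Sharma (2026), who bound the order of the sample complexity under other measurement schemes.

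The rate above has the same form as in Gaussian sparse PCA (Birnbaum *et al.* (2013), Vu and Lei (2013)). This suggests that the binomial law of the data is only a technical complication, and that the best constant is the one for sparse normal means (Donoho *et al.* (1992), Donoho and Johnstone (1994)). We show that this is true for diverging sparsity and false for bounded sparsity.

The following informal calculation explains why. Index coordinates by bit strings, and take the pure state $\sqrt{1-t^2}\,\mathbf e_0+t\,\mathbf e_x$ with $x$ unknown and $t^2=v\log d/(nd)$. The off-diagonal observables supply $v\log d$ nats of information about $x$, so thresholding finds $x$ when $v>1$. The means of the diagonal observables move by only $O(t^2)$, which Gaussian noise would hide. Here, however, these observables are almost deterministic. About $(v/2)\log d$ of their outcomes equal $-1$, and each such outcome reveals one parity of $x$. The threshold therefore drops to $v=1/(1+\frac12\log2)\approx0.743$.

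With several small coordinates the rare outcomes are mixed together, while large coordinates reduce the number of almost deterministic observables. Our main result, Theorem 2, resolves this trade-off for every fixed rank, spectrum and sparsity, by a lower bound and a matching estimator. Theorem 1 gives the constant for diverging sparsity. Theorem 3 shows that the same mechanism improves the rate when an eigenvalue is small. We know of no earlier exact constant for this problem.

Two of the ideas have precedents. The value of almost deterministic outcomes is familiar from adaptive tomography (Mahler *et al.* (2013)), although our design is not adaptive. Information conditions indexed by subsets of a support occur in Atia and Saligrama (2012) and Scarlett and Cevher (2017).

Section 2 describes the model and Section 3 the estimators. Section 4 states the exact risks, and Section 5 treats small eigenvalues. The theorems are proved in Section 6 and the auxiliary lemmas in the Appendix.

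## 2 The Pauli measurement model

### 2.1 Observations

Let $d=2^b$, index the coordinates of $\mathbb C^d$ by $\mathbb F_2^b$, and put $\chi_g(x)=(-1)^{g\cdot x}$. Up to a phase, each of the $d^2$ Pauli matrices $\mathbf B$ acts as $\mathbf e_x\mapsto\chi_g(x)\mathbf e_{x+a}$ for a unique pair $(a,g)$. We call $a$ its *shift*. Those with shift zero are the diagonal matrices $\mathbf B_g=\mathrm{diag}(\chi_g(x))$. For every matrix $\mathbf A$,
$$\sum_{\mathbf B\text{ with shift }a}|\mathrm{tr}(\mathbf{AB})|^2=d\sum_x|A_{x,x+a}|^2. \tag{2.1}$$

For each $\mathbf B$ we observe $n$ variables with values $\pm1$ and mean $\beta_{\mathbf B}=\mathrm{tr}(\boldsymbol\rho\mathbf B)$. All observations are independent. We include the identity, whose outcomes are all $+1$. If $N_{\mathbf B}$ is the average outcome, then $\widehat{\boldsymbol\rho}=d^{-1}\sum_{\mathbf B}N_{\mathbf B}\mathbf B$ is unbiased for $\boldsymbol\rho$. The *Gaussian model* is the experiment in which the $N_{\mathbf B}$ are instead independent $N(\beta_{\mathbf B},1/n)$ variables.

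### 2.2 Parameter space and risk

Let $\lambda_1\ge\dots\ge\lambda_r>0$ sum to one, put $\lambda_{r+1}=0$, and let $m\le r$ satisfy $\lambda_m>\lambda_{m+1}$. For $\delta\in[0,2)$ define
$$\mathcal F_\delta(\pi,\boldsymbol\lambda)=\Big\{\boldsymbol\rho=\sum_{\nu=1}^r\lambda_\nu\mathbf q_\nu\mathbf q_\nu^\dagger:\ \mathbf q_\nu\text{ orthonormal},\ \sum_x|q_{\nu x}|^\delta\le\pi\text{ for all }\nu\Big\}.$$
For $\delta=0$ the sum counts nonzero entries, and we write $s$ for $\pi$. With $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_m)$, the loss and the minimax risk are
$$\|\sin(\mathbf Q,\widehat{\mathbf Q})\|_F^2=\tfrac12\|\mathbf Q\mathbf Q^\dagger-\widehat{\mathbf Q}\widehat{\mathbf Q}^\dagger\|_F^2,\qquad \mathcal R_\delta(\pi,\boldsymbol\lambda)=\inf_{\widehat{\mathbf Q}}\sup_{\boldsymbol\rho\in\mathcal F_\delta(\pi,\boldsymbol\lambda)}E\|\sin(\mathbf Q,\widehat{\mathbf Q})\|_F^2.$$
The effective sparsity and the associated logarithm are
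$$k=\pi\,(nd/\log d)^{\delta/2},\qquad L=\log(d/k).$$
Submatrices such as $\mathbf A_{JJ}$ are padded with zeros when needed.

### 2.3 Clicks

For a nonempty $D\subset\mathbb F_2^b$, let $\mathrm{aff}(D)$ be its affine hull and fix $y\in D$. The subspace
$$H_D=\{g:\chi_g\text{ is constant on }D\}$$
has $d/|\mathrm{aff}(D)|\ge2^{1-|D|}d$ elements. The average of $\chi_g(z)$ over $g\in H_D$ is $1$ if $z\in y+\mathrm{aff}(D)$, and $0$ otherwise.

For $g\in H_D$, a *click* is an outcome of $\mathbf B_g$ that differs from $\chi_g(y)$. Its probability is
$$W(g)=\frac12\sum_x\rho_{xx}\{1-\chi_g(x+y)\}. \tag{2.2}$$
Points of $\mathrm{aff}(D)$ contribute nothing to this sum.

## 3 Eigenspace estimation

Let $\varepsilon=\max\{n^{-1/2},1/\log\log d\}$. Split the outcomes of each observable into samples of sizes $n_1=\lceil\varepsilon n\rceil$, $n_2=n-2n_1$ and $n_3=n_1$. Let $\widehat{\boldsymbol\rho}^{(1)},\widehat{\boldsymbol\rho}^{(2)},\widehat{\boldsymbol\rho}^{(3)}$ be the corresponding unbiased estimators.

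**Algorithm 1 (screening and refitting).**

1. Let $\mathbf V$ consist of $r$ leading eigenvectors of $\widehat{\boldsymbol\rho}^{(1)}$.
2. Let $J_0$ contain every $x$ with $\|\mathbf V^\dagger\mathbf e_x\|_2^2>\varepsilon$, together with the $\lceil k/\varepsilon^3\rceil$ remaining coordinates having the largest $\|\mathbf V^\dagger\widehat{\boldsymbol\rho}^{(2)}\mathbf e_x\|_2$.
3. For diverging sparsity put $J=J_0$. For bounded sparsity obtain $J$ from Algorithm 2.
4. Return $m$ leading eigenvectors of $\widehat{\boldsymbol\rho}^{(3)}_{JJ}$.

The second algorithm searches for several coordinates jointly. Given $D$, let $Y_g$ be the number of clicks of $\mathbf B_g$ in the second sample. Let $x_1,\dots,x_l$ be distinct points outside $\mathrm{aff}(D)$, and let $p_1,\dots,p_l$ be nonnegative integer multiples of $\varepsilon$ with sum at most $1-\varepsilon$. Their score is
$$T_D(\mathbf x,\mathbf p)=(1-\varepsilon)n_2d\sum_{i\le l}\sum_{y'\in D}|\widehat\rho^{(2)}_{x_iy'}|^2+\sum_{g\in H_D}Y_g\log\Big\{1-\sum_{i\le l}p_i\chi_g(x_i+y)\Big\}. \tag{3.1}$$

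**Algorithm 2 (click search).** Start from the list $J_0$ and perform $rs$ rounds. In each round, for every nonempty subset $D$ of the list at the start of the round with $|D|\le rs$, and every $1\le l\le rs$:

1. Maximize (3.1) over $(\mathbf x,\mathbf p)$.
2. Add $\mathrm{aff}(D\cup\{x_1,\dots,x_l\})$ to the list, for one maximizer.

Return the final list as $J$.

Neither algorithm uses $\boldsymbol\lambda$. For fixed $r$ and $s$, the search takes time polynomial in $d$. Each round increases the list size at most polynomially, so $|J|\le\varepsilon^{-C}$ for some $C=C(r,s)$ and all small $\varepsilon$.

## 4 Asymptotic theory

In this section $r$, $m$, $\boldsymbol\lambda$ and $\delta$ are fixed, and $n,d\to\infty$.

### 4.1 Diverging sparsity

**Theorem 1** *Let $\delta\in[0,2)$. Suppose that $\pi\to\infty$ and $k\le d^{1-\gamma}$ for a fixed $\gamma>0$. Then*
$$\mathcal R_\delta(\pi,\boldsymbol\lambda)=(1+o(1))\,\pi\sum_{\nu=1}^m\Big(\frac{L}{\lambda_\nu^2nd}\Big)^{1-\delta/2},$$
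*and Algorithm 1 attains this risk.*

**Remark 1** The condition on $k$ is condition (4.3) of Cai, Kim and Wang (2017), under which they prove their lower bound. Theorem 1 is the analogue of the normal means result of Donoho and Johnstone (1994).

### 4.2 Bounded sparsity

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. For nonnegative weights $\mathbf p$ with sum at most one, put $X=\sum_ip_i\sigma_i$ and
$$\Phi(\mathbf p)=E[(1-X)\log(1-X)]=\sum_{j\ge2}\frac{EX^j}{j(j-1)}. \tag{4.1}$$

A *configuration* consists of an integer $K\ge0$, types $\nu_1,\dots,\nu_K\in\{1,\dots,r\}$ and sizes $v_1,\dots,v_K\ge0$. Each type may occur at most $s-1$ times. Index $i$ represents an entry of $\mathbf q_{\nu_i}$ with squared modulus $v_i\log d/(nd)$. Put
$$w=\sum_i\lambda_{\nu_i}v_i,\qquad p_i=\lambda_{\nu_i}v_i/w.$$
For $A\subset\{1,\dots,K\}$ let $\mathbf p_A=(p_i)_{i\in A}$ and
$$I_A=\sum_{i\in A}\lambda_{\nu_i}^2v_i+2^{K-rs}\,w\,\Phi(\mathbf p_A), \tag{4.2}$$
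where the last term is zero if $w=0$. A configuration is *hidden* if $I_A\le|A|$ for every $A$. Define
$$\Gamma=\max_{\text{hidden configurations}}\ \sum_{i:\nu_i\le m}v_i,\qquad \Gamma_{\rm G}=(s-1)\sum_{\nu\le m}\lambda_\nu^{-2}. \tag{4.3}$$
The maximum exists by compactness, since $v_i\le\lambda_{\nu_i}^{-2}$ in a hidden configuration.

**Theorem 2** *Let $\delta=0$ and let $s\ge2$ be fixed. As $n,d\to\infty$ at arbitrary relative rates,*
$$\mathcal R_0(s,\boldsymbol\lambda)=(\Gamma+o(1))\frac{\log d}{nd},$$
*and Algorithm 1 with the click search attains this risk. In the Gaussian model the minimax risk is $(\Gamma_{\rm G}+o(1))\log d/(nd)$.*

Let $h_K=E[\xi\log(2\xi/K)]$, where $\xi\sim\mathrm{Bin}(K,1/2)$.

**Corollary 1**

(a) *Always $\Gamma<\Gamma_{\rm G}$. For a fixed spectrum, $\Gamma/\Gamma_{\rm G}\to1$ as $s\to\infty$.*

(b) *If $m=r$ and $\lambda_1=\dots=\lambda_r=1/r$, then, with $K=r(s-1)$,*
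$$\Gamma=\frac{r^2K^2}{K+r2^{1-r}h_K}.$$
*In particular, $\Gamma=(s-1)^2/(s-1+h_{s-1})$ for pure states.*

(c) *If $\lambda_m\le2^{-rs}$, then $2^{rs}/(3\lambda_m)\le\Gamma\le3\cdot2^{rs}/\lambda_m$.*

**Remark 2** For pure states with $s=2,3,4$, the constants are approximately $0.743$, $1.705$ and $2.708$, against Gaussian values $1$, $2$ and $3$. For mixed states the difference can be much larger. By (c), $\Gamma$ grows like $1/\lambda_m$, whereas $\Gamma_{\rm G}$ grows like $1/\lambda_m^2$.

**Remark 3** The two terms of (4.2) measure the information in the off-diagonal observables and in the clicks. The factor $2^{K-rs}$ expresses the trade-off mentioned in Section 1. An entry that is made large no longer contributes to the loss, but it can halve the number of almost deterministic observables.

## 5 States with a small eigenvalue

The next result is nonasymptotic. Both the sparsity and the spectrum may depend on $n$ and $d$.

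**Theorem 3** *Let $m=r\ge2$. There are positive constants $c,C,d_0$, depending only on $r$, such that for $d\ge d_0$, $n\ge2$, $2\le s\le\log_2d$ and every spectrum,*
$$c\min\Big\{1,\frac1{nd}\Big(\frac{s^2}{\lambda_r^2}+\frac{\log d}{\lambda_r}\Big)\Big\}\le\mathcal R_0(s,\boldsymbol\lambda)\le C\min\Big\{1,\frac1{nd}\Big(\frac{s^2}{\lambda_r^2}+\frac{s2^{rs}\log d}{\lambda_r}\Big)\Big\}.$$

**Remark 4** The bounds match for every spectrum when $s$ is bounded. They match for every $s$ in the stated range when $\lambda_r\le2^{-rs}/\log d$, and the rate is then $\min\{1,s^2/(\lambda_r^2nd)\}$. In the Gaussian model the risk is at least $c\min\{1,s\log d/(\lambda_r^2nd)\}$; see the end of Section 6.4. Hence, for $s=o(\log d)$, there are spectra for which consistent estimation is possible from Pauli measurements and impossible in the Gaussian model.

**Remark 5** We do not determine the sharp dependence on $s$ of the second term in Theorem 3. The gains in Theorems 2 and 3 use exact sparsity and the absence of readout errors, because both keep clicks rare.

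## 6 Proofs

In Sections 6.1 and 6.2, constants may depend on the fixed parameters. In both settings $L\asymp\log d$ and $\psi:=kL/(nd)\to0$. We use four lemmas, proved in the Appendix.

**Lemma 1** *Let $\mathbf Z=\widehat{\boldsymbol\rho}-\boldsymbol\rho$ be based on $n'$ outcomes per observable.*

(a) *For a fixed set $J$, $P(\|\mathbf Z_{JJ}\|_2\ge u)\le2\cdot9^{2|J|}e^{-n'du^2/8}$.*

(b) *For a sum over $j$ distinct unordered pairs $\{x,y\}$ with $x\ne y$, $E\exp\{(1-\varepsilon)n'd\sum|Z_{xy}|^2\}\le\varepsilon^{-j}$.*

(c) *If $\mathbf V$ is a fixed matrix with $r$ orthonormal columns and $\|\mathbf V^\dagger\mathbf e_x\|_2^2\le\varepsilon$, then*
$$P(\sqrt{n'd}\,\|\mathbf V^\dagger\mathbf Z\mathbf e_x\|_2\ge u)\le\varepsilon^{-r}e^{-(1-2\varepsilon)u^2}.$$

Put $\alpha_x^2=nd\sum_\nu\lambda_\nu^2|q_{\nu x}|^2=nd\|\boldsymbol\rho\mathbf e_x\|_2^2$ and $S_\eta=\{x:\alpha_x^2\ge(1+\eta)L\}$.

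**Lemma 2** *In the setting of Theorem 1 or 2, for each fixed $\eta>0$ and uniformly over the class,*
$$\sum_{x\in S_\eta}\alpha_x^2\,P(x\notin J_0)=o(kL).$$

Let $\mu_j=\sum_{\nu\le j}\sum_{x\notin J}|q_{\nu x}|^2$ be the mass of the first $j$ eigenvectors that $J$ misses.

**Lemma 3** *In the same settings, Algorithm 1 satisfies $E\|\sin(\mathbf Q,\widehat{\mathbf Q})\|_F^2\le E\mu_m+o(\psi)$, uniformly over the class.*

**Lemma 4**

(a) *Consider independent $\pm1$ variables with means $\beta_j$, and a reference law with means $\beta_j^0$. Their Kullback–Leibler (KL) divergence is at most $\sum_j(\beta_j-\beta_j^0)^2/\{1-(\beta_j^0)^2\}$. If all the means tend to zero uniformly and $I=\frac12\sum_j(\beta_j-\beta_j^0)^2=O(L)$, then the log-likelihood ratio is $I+o_P(L)$.*

(b) *Let $z$ be uniform on $N\to\infty$ points. Given $z$, let the data have density $\mathcal L_z$ with respect to a probability measure that does not depend on $z$. If $P(\mathcal L_z\le N^{1-\eta})\to1$ for the true $z$ and a fixed $\eta>0$, then the Bayes risk for estimating $\mathbf e_z$ in squared norm tends to $1$. The densities and the reference measure may also depend on observed side information independent of $z$.*

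### 6.1 Proof of Theorem 1

**Upper bound.** By Lemma 2, the coordinates in $S_\eta$ contribute $o(\psi)$ to $E\mu_m$. Outside $S_\eta$ we have $|q_{\nu x}|^2\le(1+\eta)L/(\lambda_\nu^2nd)$, so
$$\sum_{x\notin S_\eta}|q_{\nu x}|^2\le\pi\Big\{\frac{(1+\eta)L}{\lambda_\nu^2nd}\Big\}^{1-\delta/2}. \tag{6.1}$$
Apply Lemma 3 and let $\eta\downarrow0$.

**Lower bound.** Fix $\eta\in(0,1)$. For $\nu\le m$ put
$$t_\nu^2=\frac{(1-\eta)L}{\lambda_\nu^2nd},\qquad k_\nu=\lfloor(\pi-1)t_\nu^{-\delta}\rfloor,$$
and put $k_\nu=0$ for $\nu>m$. For $\nu\le m$ we have $k_\nu\asymp k\to\infty$ and $k_\nu t_\nu^2\to0$.

Choose a largest subspace $G\subset\mathbb F_2^b$ with at least $r+\sum k_\nu$ cosets. Then $\log|G|=L+O(1)$. Give $\mathbf q_\nu$ a positive normalizing entry at a fixed point $y_\nu$, and $k_\nu$ further entries equal to $t_\nu$, called spikes. Every fixed point and every spike has its own coset. The spikes are independent and uniform in their cosets. This prior is supported on the class.

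Consider one spike of type $\nu$ and reveal all other locations. Define a reference law by deleting the row and column of this spike from $\boldsymbol\rho$ when computing the means. The exception is $\mathbf B_g$ with $g\in G^\perp$, whose true mean does not depend on the location and is retained.

For off-diagonal observables, both means are $O(\max_\nu\sqrt{k_\nu t_\nu^2})=o(1)$, by Cauchy–Schwarz applied to $\sum_x|q_{\nu x}||q_{\nu,x+a}|$. By (2.1) and Lemma 4(a), their log-likelihood ratio is
$$nd\lambda_\nu^2t_\nu^2(1-t_\nu^2)+o_P(L)=(1-\eta+o_P(1))L.$$

For $g\notin G^\perp$, the two means of $\mathbf B_g$ differ by $\lambda_\nu t_\nu^2$. The other spikes have independent fair parities. Hence each of $1\pm\beta^0_{\mathbf B_g}$ is at least $\lambda_\nu t_\nu^2(1+2\xi)$ for some $\xi\sim\mathrm{Bin}(k_\nu-1,1/2)$. Since $E(1+\xi)^{-1}\le2/k_\nu$, the expected KL divergence of the diagonal data is at most
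$$2nd\lambda_\nu t_\nu^2/k_\nu=o(L).$$
The negative part of a log-likelihood ratio has expectation at most one, so the diagonal log-likelihood ratio is $o_P(L)$.

Lemma 4(b) now applies to each spike. On the coset of a spike at $z$, column $y_\nu$ of $\mathbf Q\mathbf Q^\dagger$ equals $(1-o(1))t_\nu\mathbf e_z$. These entries and their transposes are disjoint for different spikes. The Bayes risk is therefore at least $(1-o(1))\sum_{\nu\le m}k_\nu t_\nu^2$. Let $\eta\downarrow0$. ■

### 6.2 Proof of Theorem 2

#### 6.2.1 Lower bound

*The prior.* Take a maximizer in (4.3) and multiply its sizes by $1-\eta$. Then $w>0$, and $I_A\le(1-\eta)|A|$ for all $A$ by homogeneity. Assign types to further indices $K+1,\dots,rs$ so that each type occurs exactly $s$ times.

Write $\mathbb F_2^b=\mathbb F_2^{rs}\times\mathbb F_2^{b-rs}$. Let $f_1,\dots,f_{rs}$ be the standard basis of the first factor, and put $N=2^{-rs}d$. Set $x_i=(f_i,z_i)$, where $z_1,\dots,z_K$ are independent and uniform, and $z_i=0$ for $i>K$.

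For $i\le K$, give $\mathbf q_{\nu_i}$ the entry $t_i=\{v_i\log d/(nd)\}^{1/2}$ at $x_i$. Normalize each $\mathbf q_\nu$ by equal positive entries at the fixed points $x_j$, $j>K$, of type $\nu$. The supports are disjoint, so the state belongs to the class. Let $D=\{x_j:j>K\}$ and $H=H_D$. The fixed points are affinely independent, so $|H|=2^{K+1-rs}d$.

Suppose that $\nu_i\le m$ and that $j>K$ has type $\nu_i$. The entry of $\mathbf Q\mathbf Q^\dagger$ at $((f_i,z),x_j)$ is $t_iq_{\nu_ix_j}\mathbf 1\{z=z_i\}$, and $\sum_jq_{\nu_ix_j}^2\to1$. Thus the Bayes risk is at least
$$(1-o(1))\sum_{i\le K:\,\nu_i\le m}t_i^2\ \inf_{\widehat{\mathbf e}}E\|\widehat{\mathbf e}-\mathbf e_{z_i}\|_2^2. \tag{6.2}$$
It suffices to show that each infimum tends to one. We may restrict $\widehat{\mathbf e}$ to the simplex, where this loss is bounded. We may therefore change the experiment by $o(1)$ in total variation.

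*Reduction of the experiment.* We make three changes.

1. Set to zero the means of the observables with shifts $x_i+x_j$, where $i\ne j$ and $i,j\le K$.
2. For $g\notin H$, remove the contribution of $x_1,\dots,x_K$ from the mean of $\mathbf B_g$.
3. For $g\in H$, replace the binomial click count by a Poisson variable with the same mean.

The first two changes move $O(d)$ means by $O(\log d/(nd))$. All these means are bounded away from $\pm1$; for the second change, this holds because $\chi_g$ takes both signs on $D$. Their KL cost is $O(\log^2d/(nd))=o(1)$. The third change costs at most $n\sum_gW(g)^2=o(1)$ in total variation, by the standard Poisson coupling.

Two independent parts of the data now depend on $\mathbf z=(z_1,\dots,z_K)$.

The first part consists of disjoint blocks indexed by $(i,z)$. Block $(i,z)$ contains the outcomes with shifts $(f_i+f_j,z)$, where $j>K$ has type $\nu_i$. It consists of fair signs unless $z=z_i$. Let $G_i(z)$ be its likelihood ratio for the hypothesis $z_i=z$ against fair signs. By (2.1) and Lemma 4(a),
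$$\log G_i(z_i)=(\lambda_{\nu_i}^2v_i+o_P(1))\log d. \tag{6.3}$$

The second part is the click process. Put $\sigma_i^{\mathbf z}(g)=\chi_g(x_i+y)$ with $y\in D$. By (2.2), the number of clicks is Poisson with mean $2^{K-rs}w\log d$. Their locations are independent, with density $1-\sum_ip_i\sigma_i^{\mathbf z}(g)$ relative to the uniform law on $H$.

Against fair signs and uniformly located clicks, the full likelihood ratio is thus
$$\mathcal L(\mathbf z)=\prod_{i\le K}G_i(z_i)\prod_{\text{clicks }g}\Big\{1-\sum_{i\le K}p_i\sigma_i^{\mathbf z}(g)\Big\}.$$

*Averaging over the other locations.* Write $g=(c,g')$. Membership in $H$ requires only that $c_{K+1}=\dots=c_{rs}$. The bits $c_1,\dots,c_K$ are free. So, for uniform $g\in H$, the signs $\sigma_i^{\mathbf z}(g)$ are independent, fair and independent of $g'$. The density of a click depends only on these signs. Hence its component $g'$ remains uniform given them.

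Let $\mathcal H$ be generated by the true $\mathbf z$, the blocks $(i,z_i)$, the number of clicks and their sign vectors. For a candidate $\mathbf z'$, let $A=\{i:z_i'=z_i\}$. If $i\notin A$, then $G_i(z_i')$ has conditional mean one, and
$$\sigma_i^{\mathbf z'}(g)=\sigma_i^{\mathbf z}(g)(-1)^{g'\cdot(z_i+z_i')}$$
has conditional mean zero. Each click factor is linear in the signs, and different clicks and blocks are conditionally independent. Therefore
$$E[\mathcal L(\mathbf z')\mid\mathcal H]=\mathcal L_A:=\prod_{i\in A}G_i(z_i)\prod_{\text{clicks }g}\Big\{1-\sum_{i\in A}p_i\sigma_i^{\mathbf z}(g)\Big\}.$$

The logarithm of one click factor in $\mathcal L_A$ is almost surely bounded, since a sign vector that makes the factor zero has probability zero. Its mean is
$$E\Big[\Big(1-\sum_{i\le K}p_i\sigma_i\Big)\log\Big(1-\sum_{i\in A}p_i\sigma_i\Big)\Big]=\Phi(\mathbf p_A).$$
The law of large numbers and (6.3) give $\log\mathcal L_A=(I_A+o_P(1))\log d$.

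The marginal likelihood ratio of the true $z_i$ is $\overline{\mathcal L}_i=N^{1-K}\sum_{\mathbf z':z_i'=z_i}\mathcal L(\mathbf z')$. At most $N^{K-|A|}$ candidates have agreement set $A$. Consequently
$$E[\overline{\mathcal L}_i\mid\mathcal H]\le\sum_{A\ni i}N^{1-|A|}\mathcal L_A\le d^{\,1-\eta+o_P(1)}.$$
By the conditional Markov inequality, $\overline{\mathcal L}_i\le N^{1-\eta/2}$ with probability tending to one. Lemma 4(b) and (6.2) give the lower bound $(1-\eta-o(1))\Gamma\log d/(nd)$. Let $\eta\downarrow0$.

#### 6.2.2 Upper bound

By Lemma 3, it suffices to prove $\limsup(nd/\log d)E\mu_m\le\Gamma$ along an arbitrary sequence of states. Fix a sparse eigenbasis of each state, and label the at most $rs$ points of its support $S=\{x:\rho_{xx}>0\}$. After passing to a subsequence, we may assume that the zero pattern and the affine relations among these points are constant, and that
$$nd|q_{\nu x}|^2/\log d\to v_{\nu x}\in[0,\infty].$$

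Let $D_0=\{x\in S:\sum_\nu\lambda_\nu^2v_{\nu x}>1\}$. By Lemma 2, $D_0\subset J_0$ with probability tending to one, and $D_0$ contributes $o(\psi)$ to $E\mu_m$. Every eigenvector has an entry of squared modulus at least $1/s$, and so has a support point in $D_0$.

For $D_0\subset D\subset S$, consider the pairs $(\nu,x)$ with $x\notin D$ and $q_{\nu x}\ne0$. With types $\nu$ and sizes $v_{\nu x}$, they form a configuration. If there are $K$ such pairs, then $|D|\le rs-K$, and so
$$|H_D|\ge2^{K+1-rs}d. \tag{6.4}$$
Call $D$ *terminal* if this configuration is hidden.

**Claim.** *If $D$ is not terminal, then with probability tending to one, processing $D$ in Algorithm 2 adds a point of $S\setminus D$.*

The claim is immediate if $\mathrm{aff}(D)$ meets $S\setminus D$, so assume that it does not. Choose $A$ with $I_A>|A|$. Let $x_1^*,\dots,x_l^*$ be the distinct points occurring in $A$, so that $l\le|A|$.

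*False tuples have small scores.* Call a tuple $\mathbf x$ false if $\mathrm{aff}(D\cup\{x_1,\dots,x_l\})$ contains no point of $S\setminus D$. Then $x_i\notin S$, so $\rho_{x_iy'}=0$ for all $y'$. Also, neither $x_i+y$ nor any $x_i+x$ with $x\in S$ lies in $y+\mathrm{aff}(D)$.

Put $X'(g)=\sum_ip_i\chi_g(x_i+y)$. By (2.2) and orthogonality, $\sum_{g\in H_D}W(g)X'(g)=0$. Hence
$$E\prod_{g\in H_D}\{1-X'(g)\}^{Y_g}=\prod_{g\in H_D}\{1-W(g)X'(g)\}^{n_2}\le1.$$
The two terms of (3.1) use disjoint sets of observables. Lemma 1(b) therefore gives $Ee^{T_D(\mathbf x,\mathbf p)}\le\varepsilon^{-l|D|}$. There are at most $d^l(2/\varepsilon)^l$ choices of $(\mathbf x,\mathbf p)$. Thus the largest score of a false tuple is at most $(l+o_P(1))\log d$.

*The true tuple has a large score.* Let $M=\sum_{x\notin D}\rho_{xx}$, so that $ndM/\log d\to w>0$. Obtain $p_i^*$ by rounding $(1-\varepsilon)\rho_{x_i^*x_i^*}/M$ down to a multiple of $\varepsilon$.

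For $x,x'\notin D$ we have $|\rho_{xx'}|\le M=O(\log d/(nd))$. So restricting row $x_i^*$ of $\boldsymbol\rho$ to $D$ changes its squared norm by $o(1/(nd))$. By Lemma 1(b), the first term of $T_D(\mathbf x^*,\mathbf p^*)$ is
$$\Big(\sum_{i\le l}\sum_\nu\lambda_\nu^2v_{\nu x_i^*}+o_P(1)\Big)\log d.$$
The double sum is at least the first term of $I_A$.

For the second term, write $W=(M/2)(1-X)$, where $X(g)=\sum_{x\notin D}(\rho_{xx}/M)\chi_g(x+y)$. Let $X^*(g)=\sum_ip_i^*\chi_g(x_i^*+y)$. Then
$$(1-X)\log(1-X^*)=-X^*+\sum_{j\ge2}\frac{(X^*)^j}{j(j-1)}+(X-X^*)\sum_{j\ge1}\frac{(X^*)^j}{j}. \tag{6.5}$$
Average this identity over $H_D$. The first term averages to zero. Both $X^*$ and $X-X^*$ are nonnegative combinations of characters. Every product of characters averages to $0$ or $1$, and it averages to $1$ if each character occurs an even number of times. So the last term has nonnegative average, and the middle term has average at least $\Phi(\mathbf p^*)$. This holds whatever affine relations the points satisfy.

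The same expansion into monomials shows that $\Phi$ does not decrease when a weight is increased or when two weights are merged. Since $\Phi$ is continuous, $\liminf\Phi(\mathbf p^*)\ge\Phi(\mathbf p_A)$. By (6.4), the second term of the score has mean at least
$$n_2|H_D|\frac M2\Phi(\mathbf p^*)\ge\{2^{K-rs}w\Phi(\mathbf p_A)-o(1)\}\log d.$$
Its variance is $O(\log d\cdot\log^2(1/\varepsilon))=o(\log^2d)$, because $\varepsilon\le1-X^*\le2$.

It follows that $T_D(\mathbf x^*,\mathbf p^*)\ge(I_A-o_P(1))\log d$. Since $I_A>l$, the maximizer is not false with probability tending to one. This proves the claim.

There are boundedly many sets $D$, so the claim holds for all of them simultaneously. On that event and the event $D_0\subset J_0$, the intersection of the list with $S$ grows in each round until it is terminal. The set $S$ itself is terminal, so $J$ contains a terminal set after $rs$ rounds. By (4.3), the normalized missed mass is then at most $\Gamma+o(1)$. On the complementary event, which has probability $o(1)$, the points outside $D_0$ contribute a bounded normalized mass. This proves the upper bound.

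#### 6.2.3 The Gaussian model

Lemmas 1–3 use only the bound (A.1) in the Appendix, which also holds in the Gaussian model. Each eigenvector has at most $s-1$ support points outside $S_\eta$. So (6.1), with $s-1$ in place of $\pi$, gives the upper bound $\Gamma_{\rm G}$ with $J=J_0$.

For the lower bound, use the prior of Section 6.2.1 with $K=r(s-1)$ and $v_i=(1-\eta)\lambda_{\nu_i}^{-2}$. The second change to the experiment can now be made for all diagonal observables at KL cost $o(1)$. Only the blocks remain, and (6.3) still holds. Lemma 4(b) and (6.2) complete the proof. ■

### 6.3 Proof of Corollary 1

By (4.1), $\frac12\sum p_i^2\le\Phi(\mathbf p)\le\sum p_i^2$. Also $h_K=(K/2)\Phi(1/K,\dots,1/K)$, so $1/4\le h_K\le1/2$. Since $\Phi$ is convex and symmetric, the constraint for $A=\{1,\dots,K\}$ implies
$$\sum_i\lambda_{\nu_i}^2v_i+2^{K+1-rs}\,\frac{wh_K}{K}\le K. \tag{6.6}$$

(a) The singleton constraints force $v_i<\lambda_{\nu_i}^{-2}$, so $\Gamma<\Gamma_{\rm G}$. For the limit, take $K=r(s-1)$ and $v_i=(1-\eta)\lambda_{\nu_i}^{-2}$. Then $w\Phi(\mathbf p_A)\le C|A|/s$, and the configuration is hidden for large $s$.

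(b) When $K=r(s-1)$, (6.6) bounds $\sum v_i$ by the stated value. A configuration with fewer indices has $\sum v_i\le r^2(K-1)$, which is smaller because $r2^{1-r}h_K\le1$.

For attainment, take equal sizes with equality in (6.6). The quantity
$$a^{-1}E(\sigma_1+\dots+\sigma_a)^j=E[\sigma_1(\sigma_1+\dots+\sigma_a)^{j-1}]$$
is nondecreasing in $a$. Hence $\Phi(\mathbf p_A)\le(|A|/K)\Phi(\mathbf p)$, and all the constraints hold.

(c) By (6.6), $w\le2K^22^{-K}2^{rs}\le3\cdot2^{rs}$. The objective is at most $w/\lambda_m$. Conversely, take one index of type $m$. Its constraint is $v(\lambda_m^2+2^{1-rs}\lambda_m\log2)\le1$, which holds for $v=2^{rs}/(3\lambda_m)$. ■

### 6.4 Proof of Theorem 3

Here constants depend only on $r$, and $\lambda=\lambda_r$.

**Upper bound.** Split the outcomes into two samples, each of size at least $n/3$. From the first, choose a nonempty $\widehat D$ with $|\widehat D|\le rs$ for which no click occurs on $H_{\widehat D}$. The true support is such a set.

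Let $M(D)=\sum_{x\notin\mathrm{aff}(D)}\rho_{xx}$. By (2.2), $\sum_{g\in H_D}W(g)=|H_D|M(D)/2\ge2^{-rs}dM(D)$. A union bound gives
$$P\{M(\widehat D)\ge u\}\le d^{rs}\exp(-2^{-rs}ndu/3).$$
Hence $EM(\widehat D)\le Cs2^{rs}\log d/(nd)$. Put $J=\mathrm{aff}(\widehat D)$. Then $|J|\le2^{rs}$ and $\mu_r\le M(\widehat D)/\lambda$.

From the second sample, let $\widetilde{\boldsymbol\rho}$ be nearest in Frobenius norm to $\widehat{\boldsymbol\rho}_{JJ}$ among Hermitian matrices of rank at most $r$ supported on at most $rs$ coordinates of $J$. The matrix $\boldsymbol\rho_{JJ}$ is a candidate. The difference $\boldsymbol\Delta=\widetilde{\boldsymbol\rho}-\boldsymbol\rho_{JJ}$ has rank at most $2r$ and satisfies $\|\boldsymbol\Delta\|_F^2\le2\,\mathrm{tr}(\mathbf Z\boldsymbol\Delta)$. By Lemma 1(a) and a union bound,
$$E\|\boldsymbol\Delta\|_F^2\le8r\,E\max_{T\subset J,\ |T|\le2rs}\|\mathbf Z_{TT}\|_2^2\le\frac{Cs^2}{nd}.$$

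Let $\widehat{\mathbf Q}$ span an $r$-dimensional space containing the range of $\widetilde{\boldsymbol\rho}$. Let $\mathbf Q_J$ be $\mathbf Q$ with its rows outside $J$ set to zero, and let $\boldsymbol\Lambda=\mathrm{diag}(\boldsymbol\lambda)$. Then
$$\|(\mathbf I-\widehat{\mathbf Q}\widehat{\mathbf Q}^\dagger)\mathbf Q_J\boldsymbol\Lambda\mathbf Q_J^\dagger\|_F\le\|\boldsymbol\Delta\|_F.$$
If $\mu_r\le1/2$, the smallest singular value of $\boldsymbol\Lambda\mathbf Q_J^\dagger$ is at least $\lambda/\sqrt2$. The loss is then at most $2\mu_r+4\|\boldsymbol\Delta\|_F^2/\lambda^2$. Otherwise the loss is at most $r\le2r\mu_r$. Taking expectations, and using also the trivial bound $r$, proves the upper bound.

**Lower bound.** We use the following form of the Fano and Le Cam bounds (Tsybakov (2009), Chapter 2). Suppose that $N\ge2$ states have pairwise losses at least $u$, and that their laws have KL divergence at most $c_0\log N$ from a common law, where $c_0$ is a small absolute constant. Then the minimax risk is at least $cu$. Below, unspecified eigenvectors are fixed standard basis vectors on otherwise unused coordinates.

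*The term $\log d/\lambda$.* Take $\mathbf q_r=\sqrt{1-t^2}\,\mathbf e_y+t\mathbf e_x$, with $d-r$ choices of $x$. Pairwise losses are at least $t^2$. For the reference state, replace $\mathbf q_r\mathbf q_r^\dagger$ by $(1-t^2)\mathbf e_y\mathbf e_y^\dagger+t^2\mathbf I/d$.

For a nonidentity diagonal observable, the means differ by $\lambda t^2$ and $1-(\beta^0)^2\ge\lambda t^2$. The off-diagonal reference means vanish. By Lemma 4(a) and (2.1), the divergence is at most $3nd\lambda t^2$. Take $t^2=c\min\{1,\log d/(\lambda nd)\}$.

*The term $s^2/\lambda^2$ for bounded $s$.* Take $\mathbf q_r=\sqrt{1-t^2}\,\mathbf e_y\pm t\mathbf e_x$ with $t\le1/4$. The two states have the same diagonal, and their off-diagonal means are at most $1/2$ in modulus. Their divergence is at most $Cnd\lambda^2t^2$, and their loss is $4t^2(1-t^2)$. Take $t^2=c\min\{1,1/(\lambda^2nd)\}$.

*The term $s^2/\lambda^2$ for $s\ge s_0(r)$.* Let $G\subset\mathbb F_2^b$ be a subspace of dimension $\lfloor s/8\rfloor$, and draw $s$ independent uniform points from it. Except with probability $2|G|e^{-s/8}+(s^2+s^4)/|G|<1$, two properties hold:

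- The points are distinct and have distinct pairwise sums.
- Every $\chi_g$ with $g\notin G^\perp$ has average at most $1/2$ in modulus on them.

Let $\mathbf q_1$ equal $s^{-1/2}$ on such a set. Then $|\mathbf q_1^\dagger\mathbf B\mathbf q_1|\le1/2$ unless $\mathbf B=\mathbf B_g$ with $g\in G^\perp$. We support all eigenvectors in $G$, so these exceptional observables always have mean one. Every other observable has $|\beta_{\mathbf B}|\le1-1/(2r)$, since $\lambda_1\ge1/r$.

Take
$$\mathbf q_r=\sqrt{1-u}\,\mathbf e_y+\sqrt{u/(s-1)}\sum_{x\in T}\mathbf e_x,\qquad u\le1/2,$$
where $T$ consists of $s-1$ unused points of $G$. Greedy packing gives $e^{cs^2}$ such sets with pairwise intersections at most $(s-1)/2$. Pairwise losses lie in $[u/2,2u]$. Pairwise divergences are at most $2r\,nd\|\boldsymbol\rho-\boldsymbol\rho'\|_F^2\le Cnd\lambda^2u$. Taking $u=c\min\{1,s^2/(\lambda^2nd)\}$ completes the proof. ■

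In the Gaussian model the divergence is always $nd\|\boldsymbol\rho-\boldsymbol\rho'\|_F^2/2$. The sets $T$ may then be chosen from all unused coordinates, which gives $e^{cs\log d}$ hypotheses and the bound in Remark 4.

## A Appendix

We use the Davis–Kahan theorem in the following form (Yu, Wang and Samworth (2015)). If a Hermitian matrix has a gap $\kappa$ after its $j$-th eigenvalue, then a Hermitian perturbation $\mathbf E$ moves its leading $j$-dimensional eigenspace by at most $2\sqrt j\,\|\mathbf E\|_2/\kappa$ in $\|\sin(\cdot,\cdot)\|_F$.

### A.1 Proof of Lemma 1

For Hermitian $\mathbf A$, we have $\mathrm{tr}(\mathbf{AZ})=d^{-1}\sum_{\mathbf B}(N_{\mathbf B}-\beta_{\mathbf B})\mathrm{tr}(\mathbf{AB})$. Hoeffding's lemma and (2.1) give
$$E\exp\{\mathrm{tr}(\mathbf{AZ})\}\le\exp\{\|\mathbf A\|_F^2/(2n'd)\}. \tag{A.1}$$

For (a), take a $1/4$-net of the unit sphere of $\mathbb C^J$ with at most $9^{2|J|}$ points. Then $\|\mathbf Z_{JJ}\|_2\le2\max|\mathbf u^\dagger\mathbf Z\mathbf u|$ over the net. Apply (A.1) to multiples of $\mathbf u\mathbf u^\dagger$.

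Next suppose that $\boldsymbol\zeta\in\mathbb C^j$ satisfies $E\exp(2\,\mathrm{Re}\,\mathbf u^\dagger\boldsymbol\zeta)\le\exp\|\mathbf u\|_2^2$ for all $\mathbf u$. Averaging over a complex normal $\mathbf u$ with covariance $(1-\varepsilon)\mathbf I$ gives
$$E\exp\{(1-\varepsilon)\|\boldsymbol\zeta\|_2^2\}\le\varepsilon^{-j}.$$
By (A.1), the hypothesis holds for $\boldsymbol\zeta=\sqrt{n'd}\,(Z_{xy})$, which proves (b). It also holds for $\boldsymbol\zeta=\{n'd/(1+\varepsilon)\}^{1/2}\mathbf V^\dagger\mathbf Z\mathbf e_x$, because
$$\|\mathbf e_x(\mathbf{Vu})^\dagger+\mathbf{Vu}\,\mathbf e_x^\dagger\|_F^2\le2(1+\varepsilon)\|\mathbf u\|_2^2.$$
Markov's inequality then gives (c). ■

### A.2 Proof of Lemma 2

If $\alpha_x\ge u\sqrt L$, then $|q_{\nu x}|^2\ge u^2L/(nd)$ for some $\nu$. Sparsity therefore gives
$$|\{x:\alpha_x\ge u\sqrt L\}|\le Cku^{-2},\qquad 0<u\le1. \tag{A.2}$$

Let $\mathcal E=\{\|\widehat{\boldsymbol\rho}^{(1)}-\boldsymbol\rho\|_2\le n^{-1/8}\}$. Since $n_1\ge\sqrt n$, Lemma 1(a) gives $P(\mathcal E^c)\le\exp(-dn^{1/4}/16)$ for large $n$. As $\sum_x\alpha_x^2\le nd$, the event $\mathcal E^c$ contributes $o(1)$ to the sum in the lemma.

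Condition on a first sample in $\mathcal E$. By the Davis–Kahan theorem, uniformly in $x$,
$$(1-o(1))\alpha_x\le\sqrt{n_2d}\,\|\mathbf V^\dagger\boldsymbol\rho\mathbf e_x\|_2\le\alpha_x.$$
Call $\sqrt{n_2d}\,\|\mathbf V^\dagger(\widehat{\boldsymbol\rho}^{(2)}-\boldsymbol\rho)\mathbf e_x\|_2$ the noise at $x$. Lemma 1(c) applies to every coordinate ranked in step 2.

Suppose that $x\in S_\eta\setminus J_0$. Then at least $k/\varepsilon^3$ coordinates outrank $x$. By (A.2), at least $k$ of them have $\alpha_{x'}<\varepsilon\sqrt L\le\varepsilon\alpha_x$. So either the noise at $x$ is at least $\varepsilon\alpha_x$, or at least $k$ ranked coordinates have noise at least $(1-o(1))\alpha_x$. By Lemma 1(c) and Markov's inequality, this has probability at most
$$\varepsilon^{-r}\big\{e^{-\varepsilon^2\alpha_x^2/2}+e^{L-(1-o(1))\alpha_x^2}\big\}\le2\varepsilon^{-r}e^{-\varepsilon^2\alpha_x^2/2}.$$
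Since $\alpha_x^2\ge c\log d$ and $\varepsilon\ge1/\log\log d$, the product of this bound with $\alpha_x^2$ is uniformly $o(1)$. Finally, $|S_\eta|\le Ck$ by (A.2). ■

### A.3 Proof of Lemma 3

Let $\mathbf Z=\widehat{\boldsymbol\rho}^{(3)}-\boldsymbol\rho$. We first show that
$$\|\sin(\mathbf Q,\widehat{\mathbf Q})\|_F\le\sqrt{\mu_m}+C\mu_r+C\|\mathbf Z_{JJ}\|_2. \tag{A.3}$$
This is trivial if $\mu_r>1/2$. Otherwise, let $\mathbf F$ be $(\mathbf q_1,\dots,\mathbf q_r)$ with its rows outside $J$ set to zero. The matrix $\mathbf I-\mathbf F^\dagger\mathbf F$ is positive semidefinite with trace $\mu_r$. Hence $\mathbf U=\mathbf F(\mathbf F^\dagger\mathbf F)^{-1/2}$ has orthonormal columns and satisfies $\|\mathbf U-\mathbf F\|_F\le\mu_r$.

The first $m$ columns of $\mathbf U$ are within $\sqrt{\mu_m}+\mu_r$ of $\mathbf Q$ in Frobenius norm. Moreover,
$$\|\widehat{\boldsymbol\rho}^{(3)}_{JJ}-\mathbf U\,\mathrm{diag}(\boldsymbol\lambda)\mathbf U^\dagger\|_2\le2\mu_r+\|\mathbf Z_{JJ}\|_2.$$
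The Davis–Kahan theorem gives (A.3).

The set $J$ is independent of $\mathbf Z$, and $|J|\le k\varepsilon^{-C}$. By Lemma 1(a),
$$E\|\mathbf Z_{JJ}\|_2^2\le\frac{Ck\varepsilon^{-C-1}}{nd}=o(\psi).$$
Write $\mu_r=\mu'+\mu''$ for the contributions from outside and inside $S_1$. Inequality (6.1), which uses only sparsity, gives $\mu'\le C\psi$. Lemma 2 gives $E\mu''=o(\psi)$, and always $\mu''\le r$. Thus $E\mu_r=O(\psi)$ and $E\mu_r^2=o(\psi)$. Minkowski's inequality applied to (A.3) finishes the proof. ■

### A.4 Proof of Lemma 4

(a) The first statement bounds each KL divergence by the corresponding $\chi^2$ divergence; it is Lemma 2 of Cai, Kim and Wang (2017). When $\beta,\beta^0\to0$, Taylor expansion shows that $\log\{(1+Y\beta)/(1+Y\beta^0)\}$ has mean $(1+o(1))(\beta-\beta^0)^2/2$ and variance $O((\beta-\beta^0)^2)$. Sum over $j$ and apply Chebyshev's inequality.

(b) Let $\overline{\mathcal L}=N^{-1}\sum_{z'}\mathcal L_{z'}$ be the marginal density. Then $P(\overline{\mathcal L}\le N^{-\eta/2})\le N^{-\eta/2}$, also conditionally on any side information. Thus the posterior probability $\mathcal L_z/(N\overline{\mathcal L})$ of the true point tends to zero in probability, and hence in mean. The Bayes risk equals one minus this mean. ■
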